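# Estimating Interventional Outcomes over Long Horizons without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of time series are used to simulate long treatment strategies that almost nobody in the data has followed. When part of the state is hidden, the standard ways to avoid an error exponential in the horizon are to assume that the system forgets its past, or that observations reveal its state. We show that neither assumption is needed. For causally stationary systems that satisfy a Doeblin-type noise condition, fit over short horizons controls the whole trajectory distribution under every treatment strategy, at a cost polynomial in the horizon. The hidden and observed variables may be continuous, and treatment effects may be permanent. For finitely many treatments we determine the exact minimax exponent in the sample size. For continuous treatments and bounded noise densities, all dose sequences can be evaluated at nearly the rate of a one-step dose–response curve.

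## 1 INTRODUCTION

Decisions about time-varying treatments depend on what would happen if a strategy were followed for a long time. The g-formula [Robins, 1986] identifies the answer from observational data, and generative models evaluate it by simulation. Recently, Yeom et al. [2026] fitted a single causal normalizing flow to observational series and rolled it forward under arbitrary dose sequences. Their guarantee assumes an exact fit and a history encoder that loses no relevant information.

With finite data the fit is never exact. If each treatment has probability $\lambda$, a given sequence of length $T$ is followed by only a fraction $\lambda^T$ of subjects. A model could therefore fit almost perfectly and still be wrong about that sequence. Known ways around this *curse of horizon* assume an observed Markov state [Kallus and Uehara, 2022], a hidden state that is covered and revealed by the data [Zhang and Jiang, 2025], or mixing [Hu and Wager, 2023]. However, mixing excludes cure, permanent damage and acquired resistance, which are central reasons to ask about long horizons. Revealing conditions fail when different hidden conditions look alike.

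We show that two features natural for flow models suffice: the mechanisms do not change with time, and they are noisy.

**Contributions** 1) We prove an inequality that transfers short-horizon accuracy to all horizons and all adaptive strategies with polynomial loss. Its Hölder exponent is optimal. 2) We deduce a guarantee for likelihood training that does not assume a sufficient history encoder. 3) We determine the minimax exponents for outcome and trajectory distributions. For outcomes, the exponent is the one Hu and Wager found under mixing. 4) We extend the polynomial guarantee to exact sequences of continuous doses.

## 2 PRELIMINARIES

For a signed measure $g$, let $\|g\|_1$ be the total mass of $|g|$, let $gK$ be its image under a kernel $K$, and let $g|_x$ be its restriction to a set $x$. All spaces are standard Borel. Constants $C$ and $c$ may change from line to line.

**Causal Framework** The treatment set $\mathcal A$ is finite or equal to $[0,1]$. A *system* $P$ consists of a state space $\mathcal H$, a law for $H_0$, Markov kernels $(K_a)_{a\in\mathcal A}$, and an observation map $\xi:\mathcal H\to\mathcal X$. It evolves by
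$$H_t\sim K_{A_t}(H_{t-1},\cdot),\qquad X_t=\xi(H_t).$$
The state contains both hidden and observed variables. The outcome $Y_t\in[0,1]$ is a fixed function of $X_t$. *Causal stationarity* is the fact that the kernels do not depend on $t$.

A *strategy* $\pi$ chooses each $A_t$ as a measurable function of $X_{1:t-1}$, and $P_t^\pi$ denotes the resulting law of $X_{1:t}$. Randomized strategies are mixtures of these.

## 3 PROBLEM SETUP

**Assumptions** Each transition is required to have a diffuse part with bounded density and a remainder that dies out geometrically.

**Definition 1.** *Let $B\ge2$ and $0\le\gamma<1$. A system is $(B,\gamma)$-noisy if there are a measurable weight $V\ge1$, a probability measure $\mu$ with $V\le B$ $\mu$-a.e., and nonnegative kernels with $K_a=G_a+E_a$, such that for all $a$ and $h$,*
$$G_a(h,\cdot)\le B\mu,\qquad \int V\,dE_a(h,\cdot)\le\gamma V(h).$$
*If $\mathcal A=[0,1]$, we also require, for a fixed $s\in(0,1]$,*
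$$\int V\,d|K_a(h,\cdot)-K_{a'}(h,\cdot)|\le B|a-a'|^sV(h).$$

For $V\equiv1$, the first requirement is a one-step form of Doeblin's classical condition [Doob, 1953]. The diffuse part may depend arbitrarily on $h$, so the condition does not imply forgetting. For finite $\mathcal A$ it includes the following systems.

- **Bounded transition densities**, with $\gamma=0$. Examples are all finite-state systems, including reducible ones, and Gaussian affine flows with bounded shifts and log-scales.
- **Mixing systems**, in which each $K_a$ contracts total variation by a factor $\gamma$. Take $G_a(h,\cdot)=K_a(h,\cdot)\wedge K_a(h_0,\cdot)$ for a fixed $h_0$.
- **Stable autoregressions** $H_t=f(H_{t-1},A_t)+Z_t$, with nondegenerate Gaussian noise and $|f(h,a)|\le\vartheta|h|+C$ for some $\vartheta<1$. Take $V=e^{|h|}$ and let $G_a$ keep the transitions between two large balls. Any $\gamma>0$ is attainable.

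For fixed treatment sequences, a window model of order $\tau$ with bounded conditional densities reduces to the first example by grouping $\tau$ time slices into one step.

**Target estimand** We compare two systems through their interventional trajectory and outcome distributions:
$$D_T(P,Q)=\sup_\pi\|P^\pi_T-Q^\pi_T\|_1,$$
$$d_T(P,Q)=\sup_{a\in\mathcal A^T}\int_0^1\big|P(Y_T\le y\mid do(a))-Q(Y_T\le y\mid do(a))\big|\,dy.$$
The second is the worst-case Wasserstein error. Conditioning on an observed history only changes the initial laws, so history-adjusted queries have the same form.

**Observational data** Treatments are assigned using the observed history alone. Every treatment has conditional probability at least $\lambda>0$, or conditional density at least $\lambda$ when $\mathcal A=[0,1]$. This positivity condition concerns one step at a time.

## 4 INTERVENTIONAL OUTCOMES OVER LONG HORIZONS

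### 4.1 FROM SHORT TO LONG HORIZONS

Observational data control $D_t$ with an accuracy that deteriorates geometrically in $t$. They therefore control a discounted sum $\sum_t\rho^tD_t$. Reading $D_T$ directly off this sum costs a factor $\rho^{-T}$. Our main theorem replaces that factor by a polynomial. Define
$$\alpha^*(\gamma,\rho)=\frac{\log(1/\gamma)}{\log(1/\gamma)+\log(1/\rho)},\qquad \alpha^*(0,\rho)=1.$$

**Theorem 1** (Horizon inequality)**.** *Let $0<\rho<1$ and $0<\alpha<\alpha^*(\gamma,\rho)$. There are $C$ and $c$, depending only on $B,\gamma,\rho,\alpha$ and on $|\mathcal A|$ or $s$, such that any two $(B,\gamma)$-noisy systems satisfy*
$$D_T(P,Q)\le C\,T^c\,V_0^{1-\alpha}\Big(\sum_{t\ge1}\rho^tD_t(P,Q)\Big)^{\alpha}\qquad\text{for all }T\ge1.$$
*Here $V_0$ is the sum of the two systems' initial moments $\mathbb EV(H_0)$. The same inequality holds with $d$ in place of $D$.*

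The two systems may have different hidden state spaces. The constants do not depend on these spaces or on $\mathcal X$.

**Proof Sketch** We regard $P-Q$ as a signed measure on hidden states and sort its components into scales by how visible they are over short horizons. A hidden discrepancy matters only if it moves to a visible scale. Two diffuse transitions together act as a compact operator. It follows that discrepancies are strongly damped at all but boundedly many scales. We delete $O(\log T)$ scales around each exception, which costs a power of $T$. From the remaining scales we build a seminorm that grows only by a constant factor over $T$ steps. The full proof is in Appendix B.

### 4.2 LIKELIHOOD TRAINING

Run a fitted system $Q$ under the true treatment assignment, and let $\mathrm{KL}_{t_0}$ be the divergence from $P$ to $Q$ over the first $t_0$ steps. The assignment probabilities cancel, so this is the population excess log-loss of $Q$.

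**Corollary 1.** *Let $\mathcal A$ be finite, let $P$ and $Q$ be $(B,\gamma)$-noisy, and let $0<\alpha<\alpha^*(\gamma,\lambda/2)$. For all $t_0$ and $T$,*
$$D_T(P,Q)\le C\,T^c\,V_0^{1-\alpha}\big(\sqrt{\mathrm{KL}_{t_0}}+2^{-t_0}\big)^\alpha.$$

The corollary also holds conditionally on each observed history. When $V\equiv1$, Jensen's inequality lets us average it over histories. Small predictive log-loss then gives accurate history-adjusted rollouts.

### 4.3 ESTIMATION OF INTERVENTIONAL DISTRIBUTIONS

We now observe $n\ge2$ independent records of length $\lceil\log_2n\rceil$, with known assignment probabilities. Let $\mathcal C$ be the class of $(B,\gamma)$-noisy systems with $\mathbb EV(H_0)\le B$. We call $\beta>0$ *attainable for $d$* if some estimator $\hat P$ and constants $C,c$ satisfy
$$\mathbb E\,d_T(P,\hat P)\le C\,T^c\,n^{-\beta}$$
for all $n$, all $T$, all $P\in\mathcal C$ and all admissible assignments. Attainability for $D$ is defined in the same way. One fitted system thus serves every horizon and every strategy. Put
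$$\beta_m=\frac{\log(1/\gamma)}{2\log(1/\gamma)+\log(m/\lambda)},\qquad\text{with }\beta_m=\tfrac12\text{ if }\gamma=0.$$

**Theorem 2** (Minimax exponents)**.** *Let $2\le|\mathcal A|<\infty$ and $\lambda\le1/|\mathcal A|$.*

*(a) For any $\mathcal X$, every $\beta<\beta_1$ is attainable for $d$. No $\beta>\beta_1$ is attainable, even for binary $X_t=Y_t$.*

*(b) If $|\mathcal X|=m\ge2$, every $\beta<\beta_m$ is attainable for $D$, and no $\beta>\beta_m$ is.*

*The lower bounds hold even with records of unlimited length and estimators tailored to $T$.*

With $\gamma=e^{-1/t_{\rm mix}}$ and $\lambda=e^{-\zeta}$, we have $\beta_1=1/(2+t_{\rm mix}\zeta)$. This is the exponent of Hu and Wager [2023]. It therefore survives without mixing, and only the non-diffuse part of the dynamics determines it.

**Theorem 3** (Continuous treatments)**.** *Let $\mathcal A=[0,1]$. For every $\gamma<1$, some $\beta>0$ is attainable for $d$. If $\gamma=0$, every $\beta<s/(2s+1)$ is attainable.*

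The exponent $s/(2s+1)$ is already optimal at $T=1$, where the problem contains Hölder regression [Tsybakov, 2009]. Under either theorem, accuracy $\varepsilon$ at horizon $T$ needs only $(2T/\varepsilon)^{O(1)}$ records, each of length $O(\log(2T/\varepsilon))$.

## 5 NECESSITY OF THE CONDITIONS

**Proposition 1.** *Let $2\le|\mathcal A|<\infty$.*

*(i) For $0<\gamma<1$, Theorem 1 fails for every $\alpha>\alpha^*(\gamma,\rho)$.*

*(ii) The inequality for $D$ requires $c\ge\alpha(\lfloor B/2\rfloor-1)$.*

*(iii) If $\gamma=1$ is allowed, a sufficiently small constant error at horizon $T$ requires $\Omega(\lambda^{-T})$ records. The same holds without causal stationarity, even for systems with four states.*

## 6 CONCLUSION

Causal stationarity and noise remove the curse of horizon, even when effects are permanent and the hidden state cannot be recovered. The results have three main limitations. Our exponent $c$ is large and depends on $\alpha$, and its optimal value remains open. The estimators use known assignment probabilities and are not shown to be computationally efficient. Finally, Definition 1 does not in general cover deterministic hidden recursions or permanent hidden traits with a continuum of values.

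## A EXTENDED RELATED WORKS

**Long-horizon causal inference** The closest work is Hu and Wager [2023], who obtain minimax rates for the long-run reward of a memoryless policy in a mixing, partially observed system. Their bound has no horizon factor, and Proposition 1(ii) shows that such a factor is unavoidable in Theorem 1. Tran et al. [2023] extrapolate from short experiments using an observed Markov state. Zhang and Jiang [2025] treat history-dependent policies under coverage and revealing conditions. Jajoo [2026] shows that versions of these conditions do not suffice under history-dependent assignment.

**Mathematical antecedents** Finite-state processes that agree exactly on short words agree on all words [Blackwell and Koopmans, 1957]. Epperlein and Wirth [2023] conjectured uniform polynomial bounds for matrix products in connection with Hölder continuity of the joint spectral radius; see Colbrook and Stepaniants [2026] for a uniform Hölder estimate. Those bounds depend on the dimension. Our scales are Peetre's $K$-functionals [Bergh and Löfström, 1976]. The idea that compactness, or near-compactness, at one endpoint survives interpolation comes from Cwikel [1992] and Cobos et al. [1999]. We need in addition a uniform count of exceptional scales and a bound for long adaptive products. Theorem 3 uses the sparse expansion of Smolyak [1963]. The lower bounds adapt the combination-lock construction, also used by Hu and Wager, and classical moment matching.

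## B APPENDIX FOR THEORETICAL RESULTS

### B.1 AN INEQUALITY FOR SEMINORMS

Fix one $(B,\gamma)$-noisy system and a finite measurable partition of $\mathcal H$. We work with signed measures of finite norm $\|g\|=\int V\,d|g|$.

For a treatment $a$ and a cell $x$, put $K_{a,x}g=(gK_a)|_x$, and define $G_{a,x}$ and $E_{a,x}$ in the same way. For a seminorm $N$, define
$$\mathcal TN(g)=\sup_a\sum_xN(K_{a,x}g).$$
The map $\mathcal T$ is monotone, positively homogeneous and countably subadditive.

A *word* $w$ of length $t$ is a sequence of letters $w_i=(a_i,x_i)$, and $K_w=K_{w_t}\cdots K_{w_1}$. A *tree* $\pi$ is the set of words obtained by choosing each $a_i$ as a function of $x_{1:i-1}$. By induction,
$$\mathcal T^tN(g)=\sup_\pi\sum_{w\in\pi}N(K_wg).$$
Definition 1 gives, with $M=1+B/(1-\gamma)$,
$$\mathcal T\|\cdot\|_1\le\|\cdot\|_1,\qquad\mathcal T\|\cdot\|\le\gamma\|\cdot\|+B\|\cdot\|_1,\qquad\mathcal T^t\|\cdot\|\le M\|\cdot\|.\tag{1}$$

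**Proposition 2.** *Let $N\le\|\cdot\|$ be a seminorm with $\mathcal TN\le N/\rho$, and let $0<\alpha<\alpha^*(\gamma,\rho)$. For $T\ge1$ and $0\le t\le T$,*
$$\mathcal T^tN(g)\le CT^cN(g)^\alpha\|g\|^{1-\alpha}.$$
*The constants depend only on the parameters listed in Theorem 1. In particular, they do not depend on $N$ or on the partition.*

We first fix some constants. If $\gamma=0$, increase it slightly while keeping $\alpha<\alpha^*$. The condition $\alpha<\alpha^*$ says that $\gamma(\gamma\rho)^{-\alpha}<1$. We can therefore choose $k\ge2$ such that
$$R=(\gamma\rho)^{-k}\quad\text{and}\quad\eta=(k+1)B\gamma^{k-1}\quad\text{satisfy}\quad MR^{-\alpha}+9\eta R^\alpha\le\tfrac12.\tag{2}$$
Write $\mathcal S=\mathcal T^k$. Then
$$\mathcal SN\le\rho^{-k}N\le\eta RN.\tag{3}$$

For $j\in\mathbb Z$, define the seminorm
$$\kappa_j(g)=\inf_{g=y+z}\big\{\|y\|+R^jN(z)\big\}.$$
It is nondecreasing in $j$ and at most $\min(\|g\|,R^jN(g))$. Also, $\kappa_0=N$. We write the arguments as if such infima were attained. In general, one takes decompositions within $\varepsilon$ of the infimum and lets $\varepsilon\to0$.

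Call $j$ *quiet* if $\mathcal S\kappa_j(g)\le4\eta$ whenever $\|g\|\le1$ and $N(g)\le R^{1-j}$.

**Lemma 1** (Few exceptional scales)**.** *All but at most $L$ integers are quiet, where $L$ depends only on the parameters listed in Theorem 1.*

*Proof.* Let $\|g\|\le1$ and $N(g)\le R^{1-j}$.

*Step 1: finitely many treatments.* Suppose $\mathcal A=[0,1]$, and round the treatments of a tree to a grid of mesh $\delta_0$. By telescoping and (1), this changes $\sum_{w\in\pi}\kappa_j(K_wg)$ by at most $kM^2B\delta_0^s$. Choose $\delta_0$ to make this at most $\eta/2$. In either case, it suffices to prove the bound $7\eta/2$ for trees over a fixed finite set $\mathcal A_0$.

*Step 2: separating the diffuse transitions.* Expand each factor of $K_w$ as $G+E$. Write $K_wg=z_w+e_w$, where $e_w$ collects the terms with at most one factor $G$. For every $a$ and $g'$,
$$\sum_x\|E_{a,x}g'\|\le\gamma\|g'\|,\qquad\sum_x\|G_{a,x}g'\|\le B\|g'\|.$$
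Hence $\sum_{w\in\pi}\|e_w\|\le\eta$.

Put $\nabla_j=\kappa_j-\kappa_{j-2}$. This function is nonnegative, positively homogeneous and $2$-Lipschitz, and $\sum_j\nabla_j(y)\le2\|y\|$. The triangle inequality gives
$$\kappa_j(K_wg)\le\kappa_{j-2}(K_wg)+2\|e_w\|+\nabla_j(z_w).$$
By (3), $\mathcal S\kappa_{j-2}(g)\le\eta$. Therefore
$$\sum_{w\in\pi}\kappa_j(K_wg)\le3\eta+\sum_w\nabla_j(z_w),\tag{4}$$
where the last sum runs over all words of length $k$ with treatments in $\mathcal A_0$.

*Step 3: compactness.* Write $K_{i:i'}=K_{w_{i'}}\cdots K_{w_i}$, and similarly for $E$. Empty products are the identity. Grouping terms by the positions $\sigma=(i,i')$ of their first two factors $G$ gives $z_w=\sum_\sigma z_w^\sigma$, where
$$z_w^\sigma=K_{i'+1:k}\,G_{w_{i'}}\,E_{i+1:i'-1}\,G_{w_i}\,E_{1:i-1}\,g.$$
The following positive measures depend only on $\sigma$ and on the suffix $u=w_{i:k}$:
$$\mu_1=E_{i+1:i'-1}(B\mu|_{x_i}),\qquad\mu_2(dh)=\|K_{i'+1:k}\delta_h\|\;B\mu|_{x_{i'}}(dh).$$
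Here $\delta_h$ is the point mass at $h$. Set $\nu_\sigma(u)=\mu_1(\mathcal H)\mu_2(\mathcal H)$ and
$$Z_\sigma(u)=\big\{\nu_\sigma(u)^{-1}K_{i'+1:k}G_{w_{i'}}(\phi\mu_1):|\phi|\le1\big\},$$
with $Z_\sigma(u)=\{0\}$ if $\nu_\sigma(u)=0$. Since $|G_{w_i}g'|\le\|g'\|_1B\mu|_{x_i}$, we have
$$z_w^\sigma\in b_\sigma(w)Z_\sigma(u),\qquad\text{where }b_\sigma(w)=\|E_{1:i-1}g\|_1\,\nu_\sigma(u).$$
Fix the treatments and sum over the cells. The masses of $\mu_1$ total at most $B$, those of $\mu_2$ total at most $MB^2$, and the prefix norms total at most $1$. With $\Lambda=MB^3|\mathcal A_0|^k$, it follows that
$$\sum_u\nu_\sigma(u)\le\Lambda,\qquad\sum_wb_\sigma(w)\le\Lambda.\tag{5}$$

Normalize $\mu_1,\mu_2$ to probability measures $\bar\mu_1,\bar\mu_2$. The density of $G_{a_{i'}}$ with respect to $B\mu$ lies in $[0,1]$. It therefore defines an operator from $L^2(\bar\mu_1)$ to $L^2(\bar\mu_2)$ of Hilbert–Schmidt norm at most $1$. The set $Z_\sigma(u)$ is the image of $\{|\phi|\le1\}$ under this operator followed by
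$$\psi\mapsto\mu_2(\mathcal H)^{-1}\int\psi(h)\,K_{i'+1:k}\delta_h\;B\mu|_{x_{i'}}(dh).$$
By the definition of $\mu_2$, the latter map is a contraction from $L^2(\bar\mu_2)$ to $\|\cdot\|$.

An operator of Hilbert–Schmidt norm at most $1$ is within $\varepsilon$, in operator norm, of one of rank at most $\varepsilon^{-2}$. So $Z_\sigma(u)$ is a convex subset of the unit ball, contains $0$, and has covering numbers bounded by a universal function of the radius.

For $u=w_{i:k}$, let $Z(u)$ be the Minkowski sum of the sets $Z_\sigma$ over all pairs $\sigma$ whose first index is at least $i$. It depends only on $u$ and lies in the ball of radius $k^2$. It contains an $\varepsilon$-net whose size is at most a number $\mathcal N(\varepsilon)$ depending only on $k$ and $\varepsilon$. Put $\omega_j(u)=\sup_{Z(u)}\nabla_j$. Bounding a maximum over the net by a sum gives, for every finite $J\subset\mathbb Z$,
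$$\frac1{|J|}\sum_{j\in J}\omega_j(u)\le2\varepsilon+\frac{2k^2\mathcal N(\varepsilon)}{|J|}.\tag{6}$$

*Step 4: counting.* Fix $\delta\in(0,1)$ and let $b(w)=\max_\sigma b_\sigma(w)$. Among the pairs with $b_\sigma(w)\ge\delta b(w)$, choose $\sigma=(i,i')$ with the smallest $i$. The terms with a smaller first index have total norm at most $k^2\delta b(w)$. The other terms sum to an element of $b(w)Z(w_{i:k})$. Hence
$$\nabla_j(z_w)\le2k^2\delta\,b(w)+\delta^{-1}b_\sigma(w)\,\omega_j(w_{i:k}).$$
Summing over $w$ and using (5),
$$\sum_w\nabla_j(z_w)\le2k^4\Lambda\delta+\delta^{-1}|\mathcal A_0|^k\sum_{\sigma,u}\nu_\sigma(u)\,\omega_j(u).$$
The right side does not depend on $g$. Choose $\delta$ so that its first term is at most $\eta/4$. By (5) and (6), we can then choose $\varepsilon$ and $L$ so that the second term averages at most $\eta/4$ over any finite $J$ with $|J|>L$. By (4), every such $J$ contains a quiet integer. ∎

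**Lemma 2** (Damping)**.** *If $j$ is quiet, then $\mathcal S\kappa_j\le M\kappa_{j-1}+9\eta\,\kappa_{j+1}$.*

*Proof.* Let $g=y+z$ be optimal at scale $j-1$, and let $g=y'+z'$ be optimal at scale $j+1$. Put $v=y'-y=z-z'$, so that $g=y+v+z'$. Both $\|v\|$ and $R^{j-1}N(v)$ are at most $2\kappa_{j+1}(g)$. Using (1), quietness and (3), respectively,
$$\mathcal S\kappa_j(y)\le M\kappa_{j-1}(g),\qquad\mathcal S\kappa_j(v)\le8\eta\,\kappa_{j+1}(g),\qquad\mathcal S\kappa_j(z')\le\eta\,\kappa_{j+1}(g).$$
Adding these proves the lemma. ∎

*Proof of Proposition 2.* Let $\ell=\lceil\log_2(4BT^2)\rceil$. Call $j$ *deep* if all integers within distance $\ell$ of $j$ are quiet. For deep $j$, iterating Lemma 2 gives
$$\mathcal S^\ell\kappa_j\le\sum_{|i|\le\ell}p_i\,\kappa_{j+i},\qquad\text{where}\quad\sum_ip_ix^i=(Mx^{-1}+9\eta x)^\ell.$$
By (2), $\sum_ip_iR^{\alpha i}\le2^{-\ell}$.

Next put $\|g\|_*=\|g\|+BT\|g\|_1$. By (1), $\mathcal T\|\cdot\|_*\le(1+1/T)\|\cdot\|_*$. Define $\kappa_j^*$ as $\kappa_j$, with $\|y\|_*$ in place of $\|y\|$. Then $\kappa_j\le\kappa_j^*\le2BT\kappa_j$.

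Let $j$ be deep, and let $g=y+z$ be optimal for $\kappa_j^*$. For $i\le0$, we have $\kappa_{j+i}(z)\le R^{j+i}N(z)\le R^i\kappa_j^*(g)$. For $i>0$, we have $\kappa_{j+i}(z)\le\kappa_{j+i}(g)+\|y\|\le2\kappa^*_{j+i}(g)$. Treating $y$ and $z$ separately yields
$$\mathcal S^\ell\kappa_j^*\le e^{k\ell/T}\kappa_j^*+2BT\Big(\sum_{i\le0}p_iR^i\kappa_j^*+2\sum_{i>0}p_i\,\kappa^*_{j+i}\Big).\tag{7}$$

List the nonnegative deep integers as $j_0<j_1<\cdots$, and define
$$\Phi=\sum_{q\ge0}R^{-\alpha q}\,\kappa^*_{j_q}.$$
The weights depend on positions in this list, so they skip the deleted scales. For $i>0$ we have $j_q+i\le j_{q+i}$, and hence $\sum_qR^{-\alpha q}\kappa^*_{j_q+i}\le R^{\alpha i}\Phi$. For $i\le0$ we have $R^i\le R^{\alpha i}$. Summing (7) with these weights gives
$$\mathcal S^\ell\Phi\le\big(e^{k\ell/T}+4BT\,2^{-\ell}\big)\Phi\le e^{2k\ell/T}\Phi.$$

Write $t=k\ell t'+r$ with $0\le r<k\ell$. Since $N\le\Phi$,
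$$\mathcal T^tN\le\rho^{-r}\mathcal S^{\ell t'}\Phi\le e^2\rho^{-k\ell}\Phi.$$
By Lemma 1, $j_q\le q+\Delta$ with $\Delta=L(2\ell+1)$. Splitting the following series where the two arguments of the minimum cross gives
$$\Phi(g)\le2BT\sum_{q\ge0}R^{-\alpha q}\min\{\|g\|,R^{q+\Delta}N(g)\}\le CT\,R^{\alpha\Delta}N(g)^\alpha\|g\|^{1-\alpha}.$$
Both $\rho^{-k\ell}$ and $R^{\alpha\Delta}$ are bounded by polynomials in $T$. ∎

### B.2 PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Run $P$ and $Q$ on the disjoint union of their state spaces, and average their reference measures. The resulting system is $(2B,\gamma)$-noisy. Let $g_0$ be the difference of the two initial laws, so that $\|g_0\|=V_0$.

For any seminorm $N_0\le\|\cdot\|_1$, put
$$N=(1-\rho)\sum_{t\ge1}\rho^{t-1}\mathcal T^tN_0.$$
Then $N\le\|\cdot\|$, $\mathcal TN\le N/\rho$, and $(1-\rho)\mathcal T^TN_0\le\mathcal T^{T-1}N$. Proposition 2 gives
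$$\mathcal T^TN_0(g_0)\le CT^cV_0^{1-\alpha}\Big(\sum_{t\ge1}\rho^t\,\mathcal T^tN_0(g_0)\Big)^\alpha.\tag{8}$$

For $d$, take the trivial partition and $N_0(g)=\int_0^1|g(Y\le y)|\,dy$. Then $\mathcal T^tN_0(g_0)=d_t$, and (8) is the claim.

For $D$, pull back a finite partition of $\mathcal X$ through $\xi$, and take $N_0(g)=|g(\mathcal H)|$. Then $\mathcal T^tN_0(g_0)$ is the version of $D_t$ in which observations are replaced by their cells, so it is at most $D_t$. Since the constants in (8) do not depend on the partition, it remains to show that the supremum of the left side over partitions is $D_T$.

Rounding doses as in Lemma 1 reduces this to finitely many treatments. Let $S_{t,a}$ be the set of histories on which $\pi$ chooses $a$ at time $t$. For any event $F$,
$$P^\pi_T(F)=\sum_{a_{1:T}}P_T^{a_{1:T}}\Big(F\cap\bigcap_tS_{t,a_t}\Big),$$
and the same holds for $Q$. Approximate $F$, and each decision rule, using finite unions of rectangles in the finite measure $\sum_{a_{1:T}}(P_T^{a_{1:T}}+Q_T^{a_{1:T}})$. All these rectangles are built from one finite partition of $\mathcal X$, which proves the claim. ∎

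*Proof of Corollary 1.* Under either system, the law of a length-$t$ record under $\pi$ has the same density with respect to the observational law, and this density is at most $\lambda^{-t}$. Pinsker's inequality gives $D_t\le\lambda^{-t}\sqrt{2\mathrm{KL}_{t_0}}$ for $t\le t_0$. Also $D_t\le2$ for all $t$. With $\rho=\lambda/2$, the discounted sum is therefore at most $\sqrt{2\mathrm{KL}_{t_0}}+2^{1-t_0}$. Apply Theorem 1. ∎

### B.3 UPPER BOUNDS IN THEOREMS 2 AND 3

We use a standard consequence of Bernstein's inequality. Consider $p$ averages, each of $n$ i.i.d. terms whose absolute value and second moment are at most $\Lambda$. Their largest deviation from their means has expectation at most
$$C(\sqrt u+u),\qquad u=\Lambda\log(2p)/n.\tag{9}$$

**Fitting one system** Suppose we have preliminary estimates of the interventional distributions at every horizon. Let $e_t(Q)$ be their distance from those of $Q$, measured as in $d_t$ or $D_t$. Assume
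$$\mathbb E\,e_t(P)\le C\sqrt t\,\Gamma^tn^{-\beta'}.\tag{10}$$
Fix $\rho<1/\Gamma$. Choose $\hat P\in\mathcal C$ to minimize $\sum_t\rho^te_t(\cdot)$ to within $n^{-\beta'}$. The class is separable in the discounted distance, so this choice can be made measurably.

By the triangle inequality, the discounted distance between $P$ and $\hat P$ has expectation at most $Cn^{-\beta'}$. Theorem 1 and Jensen's inequality show that $\alpha\beta'$ is attainable for every $\alpha<\alpha^*(\gamma,\rho)$. It remains to establish (10). Below, $w_t$ is the product of the first $t$ inverse assignment probabilities or densities.

**Theorem 2(a)** Estimate $P(Y_t\le y\mid do(a))$ by the average of $w_t\mathbf 1\{A_{1:t}=a,\,Y_t\le y\}$. For each $y$, apply (9) with $\Lambda=\lambda^{-t}$ and $p=|\mathcal A|^t$, and then integrate over $y$. When $u>1$, use the estimate zero instead. Since $\lambda\le1/2$, only horizons $t\le\log_2n$ use data.

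This gives (10) with $\Gamma=\lambda^{-1/2}$ and $\beta'=1/2$. As $\rho\uparrow\sqrt\lambda$, we have $\alpha^*/2\to\beta_1$.

**Theorem 2(b)** Estimate each $P(X_{1:t}=x\mid do(a))$ by the same weighting. The error $e_t(P)$ is a maximum over trees and over choices of signs at their leaves. There are at most $(2|\mathcal A|)^{m^t}$ such choices, and each gives an average with $\Lambda=\lambda^{-t}$. Again use zero when $u>1$.

Then (10) holds with $\Gamma=\sqrt{m/\lambda}$ and $\beta'=1/2$. As $\rho\uparrow1/\Gamma$, we have $\alpha^*/2\to\beta_m$.

**Theorem 3** Fix $t$ and $y$, and let $f(a)=P(Y_t\le y\mid do(a))$. Let $\Pi_l$ average over dyadic intervals of length $2^{-l}$, with $\Pi_{-1}=0$. For $l\in\{0,1,\dots\}^t$, put
$$f_l=\bigotimes_{i=1}^t(\Pi_{l_i}-\Pi_{l_i-1})f,\qquad|l|=\sum_il_i.$$
The function $f$ is multilinear in $K_{a_1},\dots,K_{a_t}$. By Definition 1, $(\Pi_{l_i}-\Pi_{l_i-1})K$ has operator norm at most $2B\,2^{-sl_i}$ for $\|\cdot\|$. Therefore $f=\sum_lf_l$, with
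$$|f_l|\le B(2B)^t2^{-s|l|}.$$

Each $f_l$ is constant on each of $2^{|l|}$ boxes. Its value on a box is $\int\psi f$, for a known function $\psi$ with $|\psi|\le2^{|l|}$ and $\int|\psi|\le1$. Estimate this value by the average of $w_t\psi(A_{1:t})\mathbf 1\{Y_t\le y\}$. Bound (9) applies with $\Lambda=\lambda^{-t}2^{|l|}$ and $p=2^{|l|}$.

Put $J=n^{1/(2s+1)}$. Keep the terms with $2^{|l|}\le J$, and estimate the others by zero. Fix $0<\varepsilon<s$. Since $\sqrt{J/n}=J^{-s}$, every term, kept or not, has expected uniform error at most
$$C^tJ^{-s}\sqrt{\log2n}\;\big(J2^{-|l|}\big)^\varepsilon.$$
Summing over $l$ and integrating over $y$ gives
$$\mathbb E\,e_t(P)\le\Big(\frac C{1-2^{-\varepsilon}}\Big)^tJ^{\varepsilon-s}\sqrt{\log2n}.$$
For $t>\log_2n$, use the estimate zero, whose error is at most $1\le2^t/n$.

Thus, for every $\beta'<s/(2s+1)$, condition (10) holds with some finite $\Gamma$. Finally, $\alpha^*(\gamma,\rho)>0$ for every $\gamma<1$, and $\alpha^*(0,\rho)=1$. ∎

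### B.4 LOWER BOUNDS

**A lock** Let $\mathcal X$ have $m\ge2$ points, and let $\chi=(\frac1{2m},-\frac1{2m},0,\dots,0)$. Fix $k$, a treatment called $1$, and signs $\sigma_u$ for $u\in\mathcal X^{k-1}$. The state is $(U_t,X_t)$, where $U_t$ is either a string or an absorbing symbol $\dagger$. The string $U_0$ is empty.

With probability $1-\gamma$, the next state is $\dagger$ with a uniform observation. The same happens if $A_t\ne1$ or $U_{t-1}=\dagger$. Otherwise:

- If $U_{t-1}$ has fewer than $k-1$ symbols, $X_t$ is uniform and is appended to the string.
- If $U_{t-1}=u$ has $k-1$ symbols, $X_t$ has the uniform law plus $\sigma_u\chi$, and $U_t=\dagger$.

This system is $(2,\gamma)$-noisy with $V\equiv1$. Its observations are independent and uniform, with one exception. If $A_{1:k}=(1,\dots,1)$ and $X_{1:k-1}=u$, then $X_k$ has the uniform law plus $\gamma^k\sigma_u\chi$. In the data, assign treatments independently, giving treatment $1$ probability $\lambda$.

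*Proof of the lower bounds in Theorem 2.* Let $\gamma>0$. For (a), take $m=2$ and compare $\sigma\equiv1$ with $\sigma\equiv-1$. The divergence between the two samples is $O(n\lambda^k\gamma^{2k})$, whatever the record length. The outcome laws at $T=k$ differ by order $\gamma^k$. Choose the least $k$ that makes the divergence bound at most a small constant. Le Cam's two-point method [Tsybakov, 2009] gives risk of order at least $\gamma^k\asymp n^{-\beta_1}$. Since $T=O(\log n)$, no larger exponent is attainable.

For (b), flipping one sign $\sigma_u$ gives divergence $O(n\lambda^km^{-k}\gamma^{2k})$. It changes the interventional law by $2m^{-k}\gamma^k$ in $\|\cdot\|_1$, on the block $X_{1:k-1}=u$. These $m^{k-1}$ blocks are disjoint. Choose $k$ as before, using the new divergence bound. Assouad's lemma [Tsybakov, 2009] gives risk of order at least $\gamma^k\asymp n^{-\beta_m}$.

For $\gamma=0$, perturb the law of $X_1$ by $\pm\chi/\sqrt n$ and then move to $\dagger$. This rules out $\beta>1/2$ in both parts. ∎

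*Proof of Proposition 1.* (i) For the two locks used in (a), $D_t=0$ when $t<k$, and $D_t\asymp\gamma^k$ when $t\ge k$. The inequality would give $\gamma^k\le Ck^c(\gamma\rho)^{\alpha k}$ for all $k$. This forces $\alpha\le\alpha^*$.

(ii) Let $r=\lfloor B/2\rfloor-1$, and assume $r\ge1$, since otherwise there is nothing to prove. For $T\ge r$, give each subject a permanent type $i\in\{0,\dots,r\}$ and independent Bernoulli$(i/T)$ observations. Let $P$ put weight $2^{1-r}\binom ri$ on each even type, and let $Q$ do the same on odd types. There are at most $B$ states, so both systems are $(B,0)$-noisy.

The difference of their length-$t$ laws is $2^{1-r}$ times an $r$-th finite difference, with step $1/T$, of $p\mapsto\mathrm{Bernoulli}(p)^{\otimes t}$. Hence $D_t\le(2t/T)^r$, and the discounted sum is $O(T^{-r})$. On the other hand, the probabilities of observing $T$ zeros differ by a quantity tending to $2^{1-r}(1-e^{-1})^r$. Therefore $c\ge\alpha r$.

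(iii) With $\gamma=1$ and $k=T$, the two locks have outcome laws a constant apart, and the divergence between their samples is $O(n\lambda^T)$. Time-varying kernels produce the same laws with one hidden bit and one observed bit. The hidden bit records whether every treatment so far was $1$, and it biases the observation only at time $T$. ∎
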